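# The price of accelerating sketch-and-project methods for inconsistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent linear system, the sketch-and-project method of Gower and Richtárik converges at a rate $\mu$ until it meets an error horizon $\sigma^2/\mu$. On consistent systems, momentum raises the rate to $\sqrt{\mu/\nu}$, where $\nu$ is a second-moment parameter of the sketches. We study the cost of this acceleration under noise, for methods that access the system only by projecting onto independent random sketches. Let $\mu\le1/4$, $\nu\ge3$ and $\Gamma\ge1$. We prove that a method which uses each sketch in at most $r$ steps, and which halves the initial error up to a horizon $\Gamma\sigma^2/\mu$ in every dimension, needs at least $1/(32\Gamma r\mu)$ steps. For methods with fixed coefficients, this already holds for Kaczmarz projections in two unknowns. The bound is attained up to a constant in two regimes: for $r=1$ and $\Gamma\lesssim(\mu\nu)^{-1/2}$, and for a fixed constant $\Gamma$ when $r$ lies between $\log(1/\mu)$ and, up to a logarithmic factor, $(\mu\nu)^{-1/2}$.

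## 1. Introduction

Row-action solvers such as the Kaczmarz method read only a few equations per step, and the data they meet are usually noisy. Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $Ax^*+\eta=b$. Strohmer and Vershynin [1] proved linear convergence of the randomized Kaczmarz method for $\eta=0$. For $\eta\ne0$, Needell [2] and Zouzias and Freris [3] showed that convergence continues down to an error horizon. Morijiri, Aishima and Matsuo [5] carried this over to the whole framework of Gower and Richtárik [4]:

$$
\mathbf E\|x^k-x^*\|^2\le(1-\mu)^k\|x^0-x^*\|^2+\frac{\sigma^2}{\mu}. \tag{1}
$$

The rate $\mu$ and the noise level $\sigma^2$ are defined in Section 2. In the Kaczmarz case, $\mu=\lambda_{\min}(A^TA)/\|A\|_F^2$ and $\sigma^2=\|\eta\|^2/\|A\|_F^2$.

For $\eta=0$, momentum improves the rate to $\sqrt{\mu/\nu}$, where $1\le\nu\le1/\mu$ [6, 7]. We ask whether (1) can be accelerated in the same way without raising its horizon. To compare methods, consider the guarantee

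$$
\mathbf E\|\hat x-x^*\|^2\le\frac14\|x^0-x^*\|^2+\Gamma\,\frac{\sigma^2}{\mu} \tag{2}
$$

for the output $\hat x$, required for all problems with parameters $\mu\le1/4$ and $\nu\ge3$, in all dimensions. By (1), the plain method achieves $\Gamma=1$ in at most $2/\mu$ steps.

The answer depends on the number $r$ of steps in which one sketch may be used. For methods that see the system only through projections onto independent sketches, we prove the following.

* Any method satisfying (2) with $\Gamma\ge1$ needs at least $1/(32\Gamma r\mu)$ steps (Theorem 3 and Corollary 4). Thus **the speed-up over (1) is at most a constant times $\Gamma r$.** In particular, (1) is optimal up to a constant among one-pass methods that keep its horizon.
* With $r=1$, momentum attains this bound for $\Gamma\lesssim(\mu\nu)^{-1/2}$ (Theorem 6).
* With $\Gamma$ a constant, a method that reuses sketches attains the bound once $r\gtrsim\log(1/\mu)$. It does so up to the rate $\sqrt{\mu/\nu}$, except for the square root of a logarithm (Theorem 8).

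Conflicts between speed and robustness are known for gradient methods with inexact oracles [8] and for momentum methods with additive noise [9]. There the noise is an error in the oracle. Here the projections are exact, the noise is a fixed error in the equations, and the conflict disappears when sketches are reused. Jain et al. [10] accelerate stochastic least squares with bounds that measure the noise against the inverse Hessian, a quantity which (1) does not involve. The lower bounds in [11, 12] concern worst-case finite sums rather than independent samples with bounded $\nu$. Accelerated variance reduction removes the horizon of the Kaczmarz method [13], but starts with a pass over all $m$ equations. To our knowledge, the dependence on $r$ above is new, as is the dimension-free accelerated version of (1) in Theorem 8.

## 2. Gower–Richtárik method and methods built from it

The framework [4] is specified by a positive definite $B\in\mathbb R^{n\times n}$ and a random matrix $S$ with $m$ rows, called the sketch. One step applies the map

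$$
\Pi(x)=x-B^{-1}A^TY(Ax-b),\qquad Y:=S(S^TAB^{-1}A^TS)^\dagger S^T .
$$

The substitution $x\to B^{1/2}x$, $A\to AB^{-1/2}$ turns the $B$-norm into the Euclidean norm, so we take $B=I$. For any $x^*$ and $\eta$ with $Ax^*+\eta=b$, put $P:=A^TYA$ and $e:=A^TY\eta$. Then $P$ is an orthogonal projection, and

$$
\Pi(x)-x^*=(I-P)(x-x^*)+e,\qquad Pe=e,\qquad \|e\|^2=\eta^TY\eta. \tag{3}
$$

The two terms in the first equation are orthogonal. This is Lemma 1 of [5].

Let $H:=\mathbf E[P]$ and $\sigma^2:=\eta^T\mathbf E[Y]\eta=\mathbf E\|e\|^2$, assumed finite. A *problem* consists of $A$, $x^*$, $\eta$ and the distribution of $S$. It belongs to $\mathcal P(\mu,\nu)$ if

$$
H\succeq\mu I,\qquad \mathbf E[PH^{-1}P]\preceq\nu H. \tag{4}
$$

The parameter $\nu$ is that of [7]. Jensen's inequality gives $\nu\ge1$, and $\nu=1/\mu$ is always admissible.

A **$(k,r)$-method** draws independent sketches $S_1,\dots,S_k$, with maps $\Pi_1,\dots,\Pi_k$, and makes at most $k$ steps. In each step it picks an index $j$ and evaluates $\Pi_j$ at points of its choice. The number of evaluations per step is bounded independently of $n$, and no index is picked in more than $r$ steps. The method may know $n,\mu,\nu,\sigma$ and $\|x^0-x^*\|$, but has no other access to the problem. It may be adaptive, nonlinear and randomized, and its memory is unlimited.

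The method is **linear** if its indices are fixed in advance, and each evaluation point and the output are affine combinations of $x^0$ and earlier values, with coefficients fixed in advance. Random choices independent of the sketches count as fixed in advance. Relaxation, averaging, mini-batching and momentum with prescribed parameters all give linear methods.

## 3. Lower bound for inconsistent systems

Suppose that a Kaczmarz row has direction $(\cos\theta,\sin\theta)$ and is used $r$ times. The response of a linear method to its right-hand side is then a trigonometric polynomial in $\theta$ of degree at most $2r-1$. Fast convergence forces this polynomial to be steep near $\theta=0$. It must therefore be large elsewhere, and we put the noise there.

Polynomial arguments for lower bounds appear, for instance, in [12]. The first half of the next proof is the classical proof of Schur's inequality; see [14].

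**Lemma 1** *Let $r\ge1$ and $0<\theta_0<\pi/(2(2r-1))$. There is a random angle $\Theta$ with finitely many values such that, for $1\le\ell\le r$, every real trigonometric polynomial $f$ of degree at most $2\ell-1$ satisfies*

$$
\Big(\frac{f(\theta_0)-f(-\theta_0)}2\Big)^2\le(4r-3)(2\ell-1)\sin^2\theta_0\;\mathbf E[f(\Theta)^2].
$$

**Proof** Fix $1\le d\le r$, put $D=2d-1$, and let $f$ have degree at most $D$. Its odd part is $g(\theta)=\sin\theta\,h(\cos\theta)$, where $h$ is a polynomial of degree less than $D$.

The Chebyshev polynomial $T_D$ has zeros $t_i=\cos\phi_i$, where $\phi_i=(2i-1)\pi/(2D)$ for $i=1,\dots,D$, and $|T_D'(t_i)|=D/\sin\phi_i$. The point $t_0=\cos\theta_0$ lies to the right of all these zeros. Hence

$$
w_i:=\frac{T_D(t_0)}{(t_0-t_i)T_D'(t_0)}>0,\qquad \sum_iw_i=1 .
$$

Lagrange interpolation and $T_D'(t_0)\le D^2$ give

$$
|h(t_0)|\le\frac{T_D'(t_0)}D\sum_iw_i|g(\phi_i)|\le D\sum_iw_i|g(\phi_i)| .
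$$

Let $\Theta_d$ take each value $\pm\phi_i$ with probability $w_i/2$. Since $g(\phi)^2\le(f(\phi)^2+f(-\phi)^2)/2$, we obtain

$$
g(\theta_0)^2\le(2d-1)^2\sin^2\theta_0\;\mathbf E[f(\Theta_d)^2]. \tag{5}
$$

Now let $\Theta=\Theta_d$ with probability $\pi_d$, where $\pi_d=2/(4r-3)$ for $d<r$ and $\pi_r=(2r-1)/(4r-3)$. If $f$ has degree at most $2\ell-1$, then (5) holds for every $d\ge\ell$. The lemma follows from

$$
(4r-3)\sum_{d=\ell}^r\frac{\pi_d}{(2d-1)^2}\ge\sum_{d=\ell}^{r-1}\Big(\frac1{2d-1}-\frac1{2d+1}\Big)+\frac1{2r-1}=\frac1{2\ell-1}.
$$

(QED)

We next construct a planar problem. Fix $\sigma,R>0$ and $0<\mu\le1/4$ with $(2r-1)^2\mu\le1$. For small $p>0$, define $\theta_0\in(0,\pi/4]$ by $(1-p)\sin^2\theta_0=\mu$. As $\arcsin\sqrt\mu<\frac\pi2\sqrt\mu$, Lemma 1 applies when $p$ is small enough.

Put $a(\theta)=(\cos\theta,\sin\theta)^T$ and $x^*=(0,R)^T$. Consider the random equation

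$$
a(\theta)^Tx=R\sin\theta+\zeta .
$$

* With probability $1-p$ it is *clean*: $\theta=\pm\theta_0$ and $\zeta=0$.
* With probability $p$ it is *noisy*: $\theta=\Theta$ and $\zeta=\pm\sigma/\sqrt p$.

All signs are uniform and independent.

List the finitely many outcomes, and multiply each equation by the square root of its probability. This gives a system $A_0x^*+\eta_0=b_0$ on which the randomized Kaczmarz method samples exactly the equation above. Here $P=aa^T$ and $e=\zeta a$, so the noise level is $\sigma^2$. Also $A_0^T\eta_0=\mathbf E[\zeta a]=0$, so $x^*$ is the least squares solution.

The clean equations give

$$
H\succeq(1-p)\operatorname{diag}(\cos^2\theta_0,\sin^2\theta_0)\succeq\mu I .
$$

Thus $a^TH^{-1}a$ is at most $2/(1-p)$ for clean equations and at most $1/\mu$ for noisy ones. It follows that

$$
\mathbf E[PH^{-1}P]\preceq\Big(\frac2{1-p}+\frac p{\mu^2}\Big)H\preceq3H
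$$

for small $p$. The planar problem therefore belongs to $\mathcal P(\mu,3)$.

From now on $x^0=0$. In any problem, $\Pi_j(y)=y-P_jy+c_j$, where $c_j:=P_jx^*+e_j$. For a word $w=(j_1,\dots,j_t)$ in the letters $1,\dots,k$, define

$$
P_w:=P_{j_t}\cdots P_{j_1},\qquad c_w:=P_{j_t}\cdots P_{j_2}c_{j_1}.
$$

For the empty word we set $P_w=I$ and $c_w=0$. A *profile* is a vector of integers $0\le r_j\le r$ with $\sum_jr_j\le k$. A word *fits* the profile if each letter $j$ occurs at most $r_j$ times. Finally, put

$$
C_r:=\frac{(4r-3)(2r-1)}r,\qquad \mathcal E:=\Big(\frac1{R^2}+\frac{C_rk\mu^2}{\sigma^2}\Big)^{-1}.
$$

Note that $C_1=1$ and $C_r<8r$.

**Lemma 2** *In the planar problem, let $\hat x=\sum_w\gamma_wc_w$, where the $\gamma_w$ are constants and the words fit one profile. Then*

$$
\mathbf E\|\hat x-x^*\|^2\ge(1-p)^{k+2}\mathcal E .
$$

**Proof** Write $(\theta_j,\zeta_j)$, $j=1,\dots,k$, for the sampled equations, so that $c_j=(R\sin\theta_j+\zeta_j)a(\theta_j)$. Grouping the words by their first letter, the second coordinate of $\hat x$ is

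$$
\hat x_2=\sum_{j:\,r_j\ge1}f_j(\theta_1,\dots,\theta_k)\,(R\sin\theta_j+\zeta_j).
$$

The factor $a(\theta_j)$ has degree one in $\theta_j$, and each of the at most $r_j-1$ further factors $P_j$ has degree two. Hence $f_j$ is a trigonometric polynomial of degree at most $2r_j-1$ in $\theta_j$. So is its average $\bar f_j(\theta_j)$ over clean values of all the other angles.

The signs of the $\zeta_j$ are independent of everything else. Therefore

$$
\mathbf E(\hat x_2-R)^2=R^2\,\mathbf E\Big(1-\sum_jf_j\sin\theta_j\Big)^2+\sum_j\mathbf E[f_j^2\zeta_j^2].
$$

Restrict the first expectation to the event that all equations are clean. Restrict the $j$th term of the last sum to the event that only equation $j$ is noisy. Jensen's inequality gives

$$
\mathbf E(\hat x_2-R)^2\ge(1-p)^k\Big(R^2(1-M)^2+\sigma^2\sum_j\mathbf E[\bar f_j(\Theta)^2]\Big), \tag{6}
$$

where

$$
M:=\sin\theta_0\sum_j\frac{\bar f_j(\theta_0)-\bar f_j(-\theta_0)}2 .
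$$

Since $2r_j-1\le r_j(2r-1)/r$, Lemma 1 and the Cauchy–Schwarz inequality yield

$$
M^2\le C_rk\sin^4\theta_0\sum_j\mathbf E[\bar f_j(\Theta)^2].
$$

With $V:=\sigma^2/(C_rk\mu^2)$, the right-hand side of (6) is thus at least

$$
(1-p)^{k+2}\big(R^2(1-M)^2+VM^2\big).
$$

The minimum of the last bracket over $M$ is $\mathcal E$. (QED)

**Theorem 3** *Let $k,r\ge1$, $\sigma,R>0$, $0<\varepsilon<1$, $0<\mu\le1/4$ and $(2r-1)^2\mu\le1$.*

*(a) There is a randomized Kaczmarz problem with $n=2$ on which every linear $(k,r)$-method has*

$$
\mathbf E\|\hat x-x^*\|^2\ge(1-\varepsilon)\mathcal E .
$$

*(b) For every $(k,r)$-method there is a block Kaczmarz problem, in a sufficiently large dimension, on which*

$$
\Pr\big[\|\hat x-x^*\|^2\ge(1-\varepsilon)\mathcal E\big]\ge1-\varepsilon .
$$

*Both problems belong to $\mathcal P(\mu,3)$ and have noise level $\sigma^2$. In both, $x^*$ is the least squares solution and $\|x^0-x^*\|=R$.*

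**Proof** Take $p$ so small that $(1-p)^{k+2}\ge1-\varepsilon/2$.

(a) Condition on the internal randomness of the method. By induction, its output is a combination, with constant coefficients, of vectors $c_w$ in which $w$ is a subsequence of the sequence of evaluated indices. Since $P_j^2=P_j$ and $P_jc_j=c_j$, letters coming from the same step can be merged. The words then fit the profile in which $r_j$ counts the steps with index $j$, and Lemma 2 applies.

(b) Take $L$ copies of the planar problem and an orthogonal matrix $O$ of order $2L$. Set

$$
A=(I_L\otimes A_0)O^T,\qquad x^*=\frac{R}{\sqrt L}\,O\,(0,1,\dots,0,1)^T,\qquad \eta=\frac1{\sqrt L}(\eta_0^T,\dots,\eta_0^T)^T .
$$

A sketch selects one row from each copy, independently and with the planar probabilities. In the coordinates $O^Tx$, the matrices $P$ and $H$ are block diagonal with planar blocks. Hence this problem has the properties stated at the end of the theorem. Below, $P_j$, $c_j$ and $\Pi_j$ refer to $O=I$, so that the method evaluates $y\mapsto O\,\Pi_j(O^Ty)$.

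Let $\kappa$ bound the total number of evaluations, take $L>\kappa$, and let $O$ be Haar distributed. We generate $O$ lazily, a standard device for such lower bounds; see, e.g., [15]. Condition on the sketches and on the randomness of the method. Let $g_1,\dots,g_{\kappa+1}$ be independent $N(0,I/L)$ vectors, independent of both.

We maintain a subspace $F$, initially $\{0\}$, on which $O$ has been revealed. Given the past, $O$ is uniform among the orthogonal extensions of this restriction. Let $y$ be the $t$th evaluation point.

1. If $y$ has a nonzero component orthogonal to $OF$, then the image under $O^T$ of that component, normalized, is uniform on the unit sphere of $F^\perp$. Generate this image by normalizing the projection of $g_t$ onto $F^\perp$, and adjoin it to $F$.
2. Now $O^Ty$ is determined, and so is $\Pi_j(O^Ty)$. Adjoin the latter vector to $F$, and reveal its image under $O$ from the conditional distribution.

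Treat the output as a last evaluation point, for which only item 1 is carried out. By induction and the merging argument of (a),

$$
O^T\hat x=\sum_w\gamma_wc_w+\sum_{w,t}\gamma'_{w,t}P_wg_t, \tag{7}
$$

where the words fit the realized profile. This profile and the coefficients are random.

Consider the finite family consisting of $O^Tx^*$ and all $c_w$ and $P_wg_t$ with $w$ of length at most $k$. Its Gram matrix $\hat\Sigma$ is the average of $L$ independent, identically distributed positive semidefinite matrices, one from each copy. Their mean $\Sigma$ is the expected Gram matrix of the same family in the planar problem, with standard Gaussian $g_t$. Each summand vanishes on $\ker\Sigma$ almost surely. By the law of large numbers, for large $L$,

$$
\hat\Sigma\succeq(1-\varepsilon/2)\Sigma
$$

with probability at least $1-\varepsilon$.

On this event the comparison holds for all coefficient vectors at once. Thus $\|\hat x-x^*\|^2$ is at least $1-\varepsilon/2$ times the planar mean square error of (7), with its coefficients regarded as constants. The $g_t$ are centered and independent of the sketches, so deleting the second sum in (7) cannot increase that mean square error. Lemma 2 now gives

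$$
\|\hat x-x^*\|^2\ge(1-\varepsilon/2)^2\mathcal E\ge(1-\varepsilon)\mathcal E .
$$

Averaging over $O$ yields a fixed $O$ for which this holds with probability at least $1-\varepsilon$. (QED)

**Corollary 4** *Let $\mu\le1/4$, $\nu\ge3$, $\Gamma\ge1$ and $k,r\ge1$. If a $(k,r)$-method satisfies (2) on all of $\mathcal P(\mu,\nu)$, then*

$$
k\ge\frac1{32\,\Gamma r\mu},\qquad\text{and}\qquad k\ge\frac1{4\,\Gamma\mu}\quad\text{if }r=1 .
$$

*For linear methods, it suffices to assume (2) for the randomized Kaczmarz problems with $n=2$ in this class.*

**Proof** If $rk\mu>1/4$, both claims hold. Otherwise replace $r$ by $\min\{r,k\}$, so that $(2r-1)^2\mu\le1$. Apply Theorem 3 with $R^2=V:=\sigma^2/(C_rk\mu^2)$, for which $\mathcal E=V/2$. Letting $\varepsilon\to0$ gives $V/2\le V/4+\Gamma\sigma^2/\mu$. Hence $C_rk\mu\Gamma\ge1/4$. (QED)

## 4. Error analysis of accelerated methods for inconsistent systems

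We now show that a speed-up $s$ can be paid for either with $\Gamma$ or with $r$. Both algorithms below are linear methods and make one evaluation per step.

### 4.1 Methods that use each sketch once

The following iteration and its Lyapunov function are those of [7], with adjustable parameters. Only the treatment of the noise is added here.

**Algorithm 1.** Given $\mu$ and $s$, put $\rho=s\mu$ and $v^0=x^0$. For $k=0,1,\dots$, draw a new map $\Pi$ and set

$$
y^k=\frac{x^k+\rho v^k}{1+\rho},\qquad x^{k+1}=\Pi(y^k),\qquad v^{k+1}=(1-\rho)v^k+\rho y^k+s(x^{k+1}-y^k).
$$

**Lemma 5** *Let $\Pi$ be a random map on a Euclidean space, of the form (3), with $P$ an orthogonal projection and $Pe=e$. Suppose that (4) holds, $\mathbf E[e]=0$ and $\mathbf E\|e\|^2=\sigma^2$. If $1\le s\le(2\mu\nu)^{-1/2}$, then Algorithm 1 satisfies*

$$
\mathbf E\|x^k-x^*\|^2\le2(1-s\mu)^k\|x^0-x^*\|^2+\frac{3s\sigma^2}\mu .
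$$

**Proof** Translate so that $x^*=0$, and drop the iteration index. Put

$$
\Phi:=\|x\|^2+\mu\|v\|_{H^{-1}}^2,\qquad w:=(1-\rho)v+\rho y .
$$

All expectations below are conditional on the past. By (3),

$$
\mathbf E\|x^+\|^2=\|y\|^2-\|y\|_H^2+\sigma^2 .
$$

Next, $v^+=w-s(Py-e)$. Convexity, $\mathbf E[e]=0$ and (4) give

$$
\mu\,\mathbf E\|v^+\|_{H^{-1}}^2\le(1-\rho)\mu\|v\|_{H^{-1}}^2+\rho\|y\|^2-2\rho\langle w,y\rangle+2s^2\mu\nu\|y\|_H^2+2s^2\mu\,\mathbf E\|e\|_{H^{-1}}^2 . \tag{8}
$$

The last term is at most $2s^2\sigma^2$, and $2s^2\mu\nu\le1$. Since $\rho w=y-(1-\rho)x$, we also have

$$
(1+\rho)\|y\|^2-2\rho\langle w,y\rangle=(1-\rho)\big(2\langle x,y\rangle-\|y\|^2\big)\le(1-\rho)\|x\|^2 .
$$

Adding the estimates gives

$$
\mathbf E[\Phi^+]\le(1-\rho)\Phi+(1+2s^2)\sigma^2 .
$$

Iterate this inequality, and use $\Phi^0\le2\|x^0\|^2$ and $(1+2s^2)/\rho\le3s/\mu$. (QED)

**Theorem 6** *Let $1\le s\le(2\mu\nu)^{-1/2}$. For every problem in $\mathcal P(\mu,\nu)$, Algorithm 1 satisfies*

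$$
\mathbf E\|x^k-x^*\|^2\le4(1-s\mu)^k\|x^0-x^*\|^2+\frac{18s\sigma^2}\mu .
$$

**Proof** Put $d=H^{-1}\mathbf E[e]$. Replacing $x^*$ by $x^*+d$ replaces $e$ by the centered vector $e-Pd$. Its second moment is $\bar\sigma^2=\sigma^2-d^THd$, so $\bar\sigma^2+\mu\|d\|^2\le\sigma^2$. Lemma 5 and the triangle inequality give

$$
\big(\mathbf E\|x^k-x^*\|^2\big)^{1/2}\le\sqrt2\,(1-s\mu)^{k/2}\|x^0-x^*\|+(1+\sqrt2)\|d\|+\sqrt{3s/\mu}\;\bar\sigma .
$$

By the Cauchy–Schwarz inequality, the last two terms total at most $3\sigma\sqrt{s/\mu}$. Squaring proves the claim. (QED)

### 4.2 Methods that reuse sketches

To retain the horizon, we collect $N$ sketches, make their equations consistent with slack variables, and apply Algorithm 1 to the enlarged system. Slack variables of this kind go back to [16]. Proximal steps on mini-batches are used in [17], and regularized Kaczmarz blocks in [18, 19]. The next estimate shows that a small batch suffices, with no dependence on the dimension.

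**Lemma 7** *Let $P_1,\dots,P_N$ be independent copies of a random orthogonal projection satisfying (4), and let $0<\lambda\le1$. If $N\ge8\nu(1+\ln(1/\lambda))$, then*

$$
\mathbf E\Big[\Big(\lambda I+\sum_{j=1}^NP_j\Big)^{-1}\Big]\preceq\Big(\lambda I+\frac N4H\Big)^{-1}.
$$

**Proof** Let $G_j=\lambda I+P_1+\dots+P_j$. Define

$$
\tau_0=0,\qquad \tau_{j+1}=\tau_j+\delta_j,\qquad \delta_j=\frac1{1+\min\{1/\lambda,\ \nu/\tau_j\}},
$$

with $\nu/0=\infty$. We show by induction that $\mathbf E[G_j^{-1}]\preceq F_j:=(\lambda I+\tau_jH)^{-1}$. For $j=0$ this is an equality.

Write $P=P_{j+1}$. For any $z$ and $v$, the inequality $-x^TPx\le-2v^TPx+v^TPv$ gives

$$
z^TG_{j+1}^{-1}z=\max_x\big(2z^Tx-x^TG_jx-x^TPx\big)\le(z-Pv)^TG_j^{-1}(z-Pv)+v^TPv .
$$

By (4), $\mathbf E[PF_jP]+H\preceq H/\delta_j$. Choose $v=\delta_jF_jz$, and average first over $G_j$ and then over $P$. This yields

$$
\mathbf E[G_{j+1}^{-1}]\preceq F_j-\delta_jF_jHF_j\preceq F_{j+1}.
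$$

The last step uses $1-t\le1/(1+t)$ for $t\ge0$, applied to commuting matrices.

It remains to estimate $\tau_N$. We have $\delta_j\ge\frac12\min\{1,\max\{\lambda,\tau_j/\nu\}\}$. After $\lceil2\nu\rceil$ steps, $\tau_j\ge\lambda\nu$. While $\tau_j\le\nu$, each step multiplies it by at least $1+1/(2\nu)\ge\exp(1/(3\nu))$. Hence $\tau_j\ge\nu$ after $\lceil3\nu\ln(1/\lambda)\rceil$ further steps. These two phases take at most $4\nu(1+\ln(1/\lambda))\le N/2$ steps. Each later step adds at least $1/2$, so $\tau_N\ge N/4$. (QED)

**Algorithm 2 (one stage).** Given $x$, $\mu$, $s$ and $r$, put $N=\lceil64/(s^2\mu)\rceil$ and $K=\lceil9Ns\rceil$.

1. Draw $N$ new sketches. For unknowns $\omega=(x',u_1,\dots,u_N)$ with $u_j\in\operatorname{range}P_j$, consider the equations
$$
x'-\Pi_j(x')+u_j/s=0,\qquad j=1,\dots,N. \tag{9}
$$
2. Draw $K$ independent uniform indices in $\{1,\dots,N\}$. Redraw the whole sequence until no index occurs more than $r$ times.
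3. Starting from $\omega^0=(x,0,\dots,0)$, run $K$ steps of Algorithm 1 on (9) with these indices. Use the same $s$, and use $1/(2Ns^2)$ in place of $\mu$.
4. Return the first component of $\omega^K$.

The orthogonal projection onto the $j$th equation of (9) needs one evaluation of $\Pi_j$:

$$
g=\frac{x'-\Pi_j(x')+u_j/s}{1+s^{-2}},\qquad x'\leftarrow x'-g,\qquad u_j\leftarrow u_j-g/s .
$$

In the Kaczmarz case each $u_j$ is stored as one scalar. As in Section 3, we count projections and not the other vector operations.

**Theorem 8** *Let $s\ge1$ satisfy $\mu\nu s^2(1+2\ln s)\le8$, and let $r\ge\max\{60s,\log_2(144/\mu)\}$ be an integer. A stage of Algorithm 2 draws at most $72/(s^2\mu)$ sketches, makes at most $720/(s\mu)$ steps, and uses each sketch at most $r$ times. For every problem in $\mathcal P(\mu,\nu)$, the output $x^{(i)}$ of $i$ stages satisfies*

$$
\mathbf E\|x^{(i)}-x^*\|^2\le2\cdot4^{-i}\|x^0-x^*\|^2+\frac{324\,\sigma^2}\mu .
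$$

**Proof** Put $\lambda=s^{-2}$. The assumptions give $s^2\mu\le8$, so $N\le72/(s^2\mu)$ and $K\le10Ns\le720/(s\mu)$. They also give $N\ge8\nu(1+\ln(1/\lambda))$.

Fix the input $x$ of a stage, and put $z=x-x^*$ and $\Delta^2=72\sigma^2/\mu$. Then

$$
s^2\,\mathbf E\sum_j\|e_j\|^2\le\Delta^2 .
$$

By (3), the vector $(x^*,se_1,\dots,se_N)$ solves (9). Let $\omega^*$ be the solution nearest to $\omega^0$. It follows that

$$
\|\omega^0-\omega^*\|^2\le\|z\|^2+s^2\sum_j\|e_j\|^2. \tag{10}
$$

We first estimate the first component $\bar x$ of $\omega^*$. It minimizes $\lambda\|x'-x\|^2+\sum_j\|P_j(x'-x^*)-e_j\|^2$. With $G=\lambda I+\sum_jP_j$, this means

$$
\bar x-x^*=\lambda G^{-1}z+G^{-1}\sum_je_j .
$$

Since $N\mu/4\ge16\lambda$, Lemma 7 gives

$$
\mathbf E\|\lambda G^{-1}z\|^2\le\lambda z^T\mathbf E[G^{-1}]z\le\|z\|^2/17 .
$$

Let $U$ be the summation map from $\bigoplus_j\operatorname{range}P_j$ to $\mathbb R^n$. Then $G=\lambda I+UU^T$, so $\|G^{-1}U\|\le s/2$. Therefore

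$$
\big(\mathbf E\|\bar x-x^*\|^2\big)^{1/2}\le\tfrac14\|z\|+\tfrac12\Delta. \tag{11}
$$

Next, fix the sketches and consider the inner iteration, at first without the redrawing. The normal space of the $j$th equation in (9) is the range of the isometry

$$
W_j:\ g\mapsto(1+\lambda)^{-1/2}(g,0,\dots,\sqrt\lambda\,g,\dots,0),\qquad g\in\operatorname{range}P_j .
$$

Put $W=[W_1,\dots,W_N]$. The slack components show that $W^TW\succeq(\lambda/2)I$.

All inner iterates lie in $\omega^*+\operatorname{range}W$. On $\operatorname{range}W$, the mean projection is $\tilde H=WW^T/N\succeq\lambda I/(2N)$. Since $W$ is injective, $W^T\tilde H^{-1}W=NI$. Thus (4) holds there with parameters $\lambda/(2N)$ and $N$. Lemma 5 applies with zero noise and gives

$$
\mathbf E\|\omega^K-\omega^*\|^2\le2\exp\Big(-\frac K{2Ns}\Big)\|\omega^0-\omega^*\|^2\le\frac1{32}\|\omega^0-\omega^*\|^2 .
$$

The probability that some index occurs more than $r$ times is at most

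$$
N\binom KrN^{-r}\le N\Big(\frac{3K}{Nr}\Big)^r\le N2^{-r}\le\frac12 .
$$

Redrawing therefore at most doubles the inner mean square error. Averaging over the sketches and using (10), we obtain

$$
\big(\mathbf E\|\omega^K-\omega^*\|^2\big)^{1/2}\le\tfrac14(\|z\|+\Delta).
$$

Together with (11), this bounds the root mean square error after the stage by $\frac12\|z\|+\frac34\Delta$. After $i$ stages it is at most $2^{-i}\|x^0-x^*\|+\frac32\Delta$. Squaring completes the proof. (QED)

For $\mu\nu\le1$ we may take $s^{-2}=\mu\nu\big(1+\ln\frac1{\mu\nu}\big)$. A stage then costs at most

$$
720\sqrt{\frac\nu\mu\Big(1+\ln\frac1{\mu\nu}\Big)}
$$

steps. Apart from the logarithm and the constants, Theorem 8 thus combines the accelerated rate of [7] with the horizon of [5].

**Corollary 9** *Let $\mu\le1/4$ and $3\le\nu\le1/\mu$. Let $k^*(\Gamma,r)$ be the least $k\ge1$ for which a $(k,r)$-method satisfies (2) on $\mathcal P(\mu,\nu)$.*

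*(a) For $1\le\Gamma\le18(2\mu\nu)^{-1/2}$,*

$$
\frac1{4\Gamma\mu}\le k^*(\Gamma,1)\le\frac{72}{\Gamma\mu}.
$$

*(b) For integers $r$ with $\max\{60,\log_2(144/\mu)\}\le r\le60\big(\mu\nu(1+\ln\frac1{\mu\nu})\big)^{-1/2}$, the quantity $r\mu\,k^*(324,r)$ lies between two positive absolute constants.*

**Proof** The lower bounds are Corollary 4. For (a), use (1) when $\Gamma\le18$. Otherwise use Theorem 6 with $s=\Gamma/18$ and $k=\lceil3/(s\mu)\rceil$. For (b), run two stages of Algorithm 2 with $s=r/60$. (QED)

## 5. Concluding remarks

The lower bound is caused by noise on sketches of high leverage. If the stronger condition $PH^{-1}P\preceq\nu P$ holds for every sketch, then the last term of (8) is at most $\sigma^2$. In that case Algorithm 1 has horizon $O(\sigma^2/\mu)$ for every admissible $s$. Theorem 3 shows that the averaged condition (4), which suffices for acceleration on consistent systems, does not give this robustness.

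Two limitations remain. Theorem 3(b) concerns access through projections and uses a very large dimension, so it does not restrict nonlinear methods that inspect the entries of the sampled rows. Also, Corollary 4 holds for all pairs $(\Gamma,r)$ with $\Gamma\ge1$, but we have proved it sharp only in the two regimes of Corollary 9. Whether a speed-up of order $\Gamma r$ is attainable when both factors are large is left open.
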